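# A short proof of global convergence for a modified Liu-Storey conjugate gradient method with Wolfe line search

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of the global convergence theorem of Liu and Wang (J Inequal Appl **2011**, 57) for their modified Liu-Storey conjugate gradient method. The theorem states that, if the level set is bounded and the gradient is Lipschitz continuous near it, then under the general Wolfe line search the method either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The usual analysis of blocks of iterations is replaced by a one-step estimate for a single scalar quantity. The proof is self-contained and needs only the standard Wolfe conditions. For this method on a bounded level set, the same argument gives convergence when the gradient is merely continuous, and an $O(\varepsilon^{-4})$ iteration bound when it is Lipschitz continuous.

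**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 65K05

## 1 Introduction

Conjugate gradient methods are widely used for large optimization problems because they store only a few vectors. Their convergence proofs for non-convex functions, however, are often much longer than the methods would suggest. Our aim is to simplify one such proof without weakening its conclusion.

The problem under study is

$$\min\{f(x)\mid x\in R^n\}, \tag{1.1}$$

with $f:R^n\to R$ continuously differentiable and $g=\nabla f$. Given $x_1\in R^n$, a conjugate gradient method takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.3}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. Two classical choices of the parameter are

$$\beta_{k+1}^{\rm LS}=-\frac{g_{k+1}^Ty_k}{g_k^Td_k}\quad(\text{Liu-Storey [1]}),\qquad \beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\quad(\text{Polak-Ribière-Polyak [2, 3]}). \tag{1.4}$$

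Powell [4] showed that the PRP method can fail on non-convex functions. Gilbert and Nocedal [5] then proved convergence for sufficient descent methods whose parameter is nonnegative and is small after a short step (their Property (\*)). This approach was extended in [6] and is still used in recent work such as [7]. Hager and Zhang [8] introduced a formula that guarantees sufficient descent, and in its analysis they replaced a counting argument of [5] by the arithmetic-geometric mean inequality. Liu and Wang [9] modified the LS formula in a similar way and proved the convergence of the resulting VLS method along the lines of [8].

The proofs in [5, 8, 9] share one plan. Assuming that the gradients stay away from zero, they use the Zoutendijk condition [10] to show that the changes in the unit directions are square summable. They then bound the distance travelled in a block of iterations of suitable length. Finally, they expand the recursion for $\|d_k\|^2$ into a sum of products and estimate the products block by block.

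In this paper, we replace these stages by a one-step estimate for

$$\Phi_k=\ln\|d_k\|-C\,\frac{x_k^Td_k}{\|d_k\|}, \tag{1.5}$$

where $C$ is a constant. If the method fails, then $\|d_k\|\to+\infty$, so $\Phi_k\to+\infty$. But any growth of the first term requires a long step, and a long step lowers the second term by more. Hence $\Phi_k$ eventually decreases, which is a contradiction. No infinite series, blocks or products are needed.

The geometric idea that nearly parallel steps in a bounded set must be short on average belongs to Gilbert and Nocedal [5]. Our use of $\ln t\le t-1$ corresponds to the use of the mean inequality in [8], and a logarithmic potential is familiar from the quasi-Newton analysis of Byrd and Nocedal [11]. The contribution here is the quantity (1.5) and the resulting argument, which we have not found in earlier work.

In Section 2, we state the algorithm and the assumptions, and verify sufficient descent. In Section 3, we prove the convergence theorem. Section 4 contains further consequences, on which that proof does not depend.

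## 2 The sufficient descent property

**Algorithm 2.1** (VLS method [9]):

Step 1: Choose $x_1\in R^n$, $\varepsilon\ge0$, $u>\frac14$, $0<\delta<\sigma_1<1$ and $\sigma_2\ge0$. Put $d_1=-g_1$ and $k=1$.

Step 2: Stop if $\|g_k\|\le\varepsilon$. Otherwise find $\alpha_k>0$ satisfying the general Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{2.1}$$

$$\sigma_1g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le-\sigma_2g_k^Td_k. \tag{2.2}$$

Step 3: Form $x_{k+1}$ and $d_{k+1}$ by (1.2)-(1.3), with

$$\beta_{k+1}=\beta_{k+1}^{\rm VLS}=\max\left\{\beta_{k+1}^{\rm LS}-u\,\frac{\|y_k\|^2}{(g_k^Td_k)^2}\,g_{k+1}^Td_k,\ 0\right\}. \tag{2.3}$$

Step 4: Increase $k$ by one and return to Step 2.

The right inequality in (2.2) is never used below. Our results therefore also hold for the standard Wolfe line search, which omits it.

**Assumption (H):**

(i) The level set $\Omega=\{x\in R^n\mid f(x)\le f(x_1)\}$ is bounded.

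(ii) There are a neighborhood $V$ of $\Omega$ and a constant $L>0$ with

$$\|g(x)-g(y)\|\le L\|x-y\|,\qquad \forall x,y\in V. \tag{2.4}$$

By (i), $\Omega$ is compact. Hence $f$ is bounded below, and $\gamma=\max_{x\in\Omega}\|g(x)\|$ is finite. Define

$$c=1-\frac1{4u}>0,\qquad h_k=-g_k^Td_k,\qquad t_k=\frac{g_{k+1}^Td_k}{h_k}.$$

In this notation, (2.3) reads

$$\beta_{k+1}=\frac{\max\{g_{k+1}^Ty_k-ut_k\|y_k\|^2,\ 0\}}{h_k}\qquad\text{whenever } h_k>0. \tag{2.5}$$

The following lemma is from [9] and is modelled on [8]. We prove it to keep the paper self-contained.

**Lemma 2.1** The directions of Algorithm 2.1 satisfy

$$h_k\ge c\|g_k\|^2. \tag{2.6}$$

**Proof.** We have $h_1=\|g_1\|^2$. Suppose that (2.6) holds for $k$ and that $g_k\ne0$, so that $h_k>0$. By (2.5), the number $\beta_{k+1}g_{k+1}^Td_k$ is either zero or equal to

$$t_kg_{k+1}^Ty_k-ut_k^2\|y_k\|^2=\frac{\|g_{k+1}\|^2}{4u}-u\left\|t_ky_k-\frac{g_{k+1}}{2u}\right\|^2.$$

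In both cases, $h_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}g_{k+1}^Td_k\ge c\|g_{k+1}\|^2$. □

It follows from (2.6) and (2.1) that $f(x_k)$ decreases, so all iterates lie in $\Omega$.

## 3 Global convergence of the modified method

The key lemma concerns only the recurrences (1.2)-(1.3). It involves neither the objective function nor the line search.

**Lemma 3.1** Consider sequences satisfying (1.2)-(1.3), where $\{x_k\}$ and $\{g_k\}$ are bounded and $d_k\neq0$ for all $k$. Suppose that, for some constant $C\ge0$,

$$0\le\beta_{k+1}\le\frac12+C\|s_k\|,\qquad\forall k\ge1. \tag{3.1}$$

Then $\|d_k\|$ does not tend to $+\infty$.

**Proof.** Suppose that $\|d_k\|\to+\infty$, and let $v_k=d_k/\|d_k\|$. Since $\beta_{k+1}\ge0$, (1.3) gives $d_{k+1}+g_{k+1}=\|d_{k+1}+g_{k+1}\|\,v_k$. Hence, as in [5],

$$\|v_{k+1}-v_k\|=\frac{\big\|(\|d_{k+1}+g_{k+1}\|-\|d_{k+1}\|)\,v_k-g_{k+1}\big\|}{\|d_{k+1}\|}\le\frac{2\|g_{k+1}\|}{\|d_{k+1}\|}, \tag{3.2}$$

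which tends to zero. Since $s_k=\|s_k\|v_k$ and $\{x_k\}$ is bounded, we get

$$x_{k+1}^Tv_{k+1}-x_k^Tv_k=\|s_k\|+x_{k+1}^T(v_{k+1}-v_k)=\|s_k\|+o(1). \tag{3.3}$$

From $\ln t\le t-1$, (1.3) and (3.1), we also get

$$\ln\frac{\|d_{k+1}\|}{\|d_k\|}\le\beta_{k+1}+\frac{\|g_{k+1}\|}{\|d_k\|}-1\le C\|s_k\|-\frac12+o(1). \tag{3.4}$$

Subtracting $C$ times (3.3) from (3.4), we see that $\Phi_k=\ln\|d_k\|-Cx_k^Tv_k$ satisfies

$$\Phi_{k+1}-\Phi_k\le-\frac12+o(1).$$

Thus $\Phi_k$ is eventually decreasing. But $\Phi_k\to+\infty$, because $x_k^Tv_k$ is bounded. This is a contradiction. □

**Theorem 3.1** Let Assumption (H) hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with $\varepsilon=0$. Then either $g_k=0$ for some $k$, or

$$\liminf_{k\to+\infty}\|g_k\|=0.$$

**Proof.** If the conclusion fails, there is $r>0$ with $\|g_k\|\ge r$ for all $k$. Then $h_k\ge cr^2$ by (2.6), and in particular $d_k\ne0$. Since $x_k\in\Omega$, the sequences $\{x_k\}$ and $\{g_k\}$ are bounded.

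By (2.2), we have $t_k\ge-\sigma_1>-1$. Hence (2.5) and (2.6) give

$$0\le\beta_{k+1}\le\frac{(\|g_{k+1}\|+u\|y_k\|)\,\|y_k\|}{c\|g_k\|^2}\le K\|y_k\|,\qquad K=\frac{(1+2u)\gamma}{cr^2}. \tag{3.5}$$

By (2.4), condition (3.1) holds with $C=KL$.

The decreasing sequence $f(x_k)$ is bounded below, so (2.1) gives

$$\delta cr^2\alpha_k\le\delta\alpha_kh_k\le f(x_k)-f(x_{k+1})\to0. \tag{3.6}$$

Thus $\alpha_k\to0$. From (2.2) and (2.4), we have

$$(1-\sigma_1)cr^2\le(1-\sigma_1)h_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2. \tag{3.7}$$

Therefore $\|d_k\|\to+\infty$, which contradicts Lemma 3.1. □

This completes the proof of Theorem 3.1 of [9], under its original assumptions and for all admissible parameters.

## 4 Further results

Firstly, Lemma 3.1 also proves the general theorem of Gilbert and Nocedal [5, Theorem 4.3]. That theorem asserts $\liminf\|g_k\|=0$ under Assumption (H) for any method (1.2)-(1.3) with the following properties:

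- $\beta_k\ge0$ and $x_k\in\Omega$;
- sufficient descent holds, and $\sum_k(g_k^Td_k)^2/\|d_k\|^2<+\infty$;
- Property (\*) holds: if the gradients are bounded and bounded away from zero, there are $b>1$ and $\lambda>0$ such that $|\beta_{k+1}|\le b$ always, and $|\beta_{k+1}|\le1/(2b)$ when $\|s_k\|\le\lambda$.

Indeed, if $\|g_k\|\ge r>0$ for all $k$, the second property forces $\|d_k\|\to+\infty$, while the first and third give (3.1) with $C=b/\lambda$.

Secondly, the Lipschitz condition can be removed. A result without this condition, for a different PRP-type method, is given in [12].

**Theorem 4.1** For continuously differentiable $f$, the conclusion of Theorem 3.1 holds under Assumption (H) (i) alone.

**Proof.** Suppose again that $\|g_k\|\ge r>0$ for all $k$. The estimates (3.5), (3.6) and the first two inequalities of (3.7) do not use (2.4). Since $g$ is uniformly continuous on $\Omega$, there is $\lambda>0$ such that $\|s_k\|\le\lambda$ implies $K\|y_k\|\le\frac12$. Also $K\|y_k\|\le2\gamma K$ for every $k$. So (3.1) holds with $C=2\gamma K/\lambda$.

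By Lemma 3.1, $\{d_k\}$ has a bounded subsequence. Along it, $s_k=\alpha_kd_k\to0$ by (3.6), and hence $y_k^Td_k\to0$. This contradicts $y_k^Td_k\ge(1-\sigma_1)cr^2$. □

Finally, keeping track of the $o(1)$ terms gives an iteration bound. Bounds for non-convex functions have been obtained for conjugate gradient methods with an added restart test (see [13]). The bound below applies to Algorithm 2.1 unchanged. It counts iterations rather than function evaluations, and we do not claim that its exponent is sharp.

**Theorem 4.2** Let Assumption (H) hold and let $\varepsilon>0$. Define

$$C=\Big(1+\frac{1+u}{c}\Big)\frac L\varepsilon,\qquad B=1+2C\max_{x\in\Omega}\|x\|,\qquad Z=\frac{L\,(f(x_1)-\min f)}{\delta(1-\sigma_1)c^2}.$$

If Algorithm 2.1 has $\|g_k\|>\varepsilon$ for $k=1,\dots,N$, where $N\ge1$, then

$$N\le2B+2\ln\frac{\|g_1\|}{c\varepsilon}+\frac{B^2Z}{\varepsilon^2}. \tag{4.1}$$

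In particular, the algorithm stops after $O(\varepsilon^{-4})$ iterations as $\varepsilon\to0$.

**Proof.** Put $\theta_k=\|g_k\|/\|d_k\|$ and $\tau_k=\|y_k\|/\|g_k\|$, and let $1\le k<N$. Then $\tau_k\le L\|s_k\|/\varepsilon$ and $\|g_{k+1}\|\le(1+\tau_k)\|g_k\|$. By (1.3) and the first upper bound in (3.5),

$$\frac{\|d_{k+1}\|}{\|d_k\|}\le(1+\tau_k)\Big(\frac{1+u}{c}\,\tau_k+\theta_k\Big).$$

Applying $\ln t\le t-1$ to each factor, we obtain

$$\ln\frac{\|d_{k+1}\|}{\|d_k\|}\le C\|s_k\|+\theta_k-1.$$

Together with (3.2) and the first equality in (3.3), this gives

$$\Phi_{k+1}-\Phi_k\le-1+\theta_k+(B-1)\theta_{k+1}.$$

By (2.6), $\|d_N\|\ge c\varepsilon$, so $\Phi_1-\Phi_N\le\ln\frac{\|g_1\|}{c\varepsilon}+B-1$. Summing over $k<N$ and using $B\theta_k\le\frac12(1+B^2\theta_k^2)$, we get

$$N\le B+\ln\frac{\|g_1\|}{c\varepsilon}+\frac N2+\frac{B^2}2\sum_{k=1}^N\theta_k^2. \tag{4.2}$$

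The remaining sum is bounded by Zoutendijk's argument [10]. For $k\le N$, (2.1), the last two inequalities of (3.7), and (2.6) yield

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma_1)h_k^2}{L\|d_k\|^2}\ge\frac{\delta(1-\sigma_1)c^2\varepsilon^2}{L}\,\theta_k^2.$$

Hence $\sum_{k=1}^N\theta_k^2\le Z/\varepsilon^2$, and (4.1) follows from (4.2). The last assertion holds because $B=O(\varepsilon^{-1})$. □
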